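# Exact Dynamic Time Warping from tight lower bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower bounds on Dynamic Time Warping (DTW) are used to discard poor matches. We ask whether a tight bound also makes DTW itself easy to compute. For the LB_Petitjean bound of Webb and Petitjean, it does. Let γ be the gap between DTW and this bound for two integer series of length ℓ. We compute DTW exactly in O(ℓ(γ+1)) time for the absolute distance and O(ℓ(γ+1)³) time for the squared distance, whatever the window and however large DTW is. For real series, we decide in O(ℓ) time whether the bound is exact. In contrast, deciding whether LB_New is exact requires essentially quadratic time under the Orthogonal Vectors Hypothesis. We also show that LB_Petitjean can be evaluated in one pass from the precomputed envelopes used by its approximation, LB_Webb.

## 1 Introduction

Dynamic Time Warping (DTW) compares two time series by finding their cheapest alignment. For length ℓ and window w, the standard algorithm takes O(ℓw) time. Nearest neighbor search therefore begins with a linear time lower bound, such as LB_Keogh [2], LB_Improved [3] or LB_Petitjean [1], and computes DTW only when the bound fails to exclude a candidate.

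A bound can fail by a very small margin. It has then accounted for almost all of the permitted cost, and one might hope that little work remains. Early abandoning and pruning exploit this in practice [6, 7], but give no improved worst case guarantee.

Under the Orthogonal Vectors Hypothesis, DTW has no strongly subquadratic algorithm [8, 9]. Faster algorithms exist for series with few runs [12] and for series at small distance. Kuszmaul [10] computes DTW in O(ℓ(DTW+1)) time for metric costs whose nonzero values are at least 1. Boneh, Golan and Kociumaka [11] prove this conditionally optimal for unit mismatch costs, and improve it for series without long periodic parts. These results give no saving on series that have many runs and are far apart.

This paper replaces the distance by the *gap* γ between the distance and LB_Petitjean. For integer series we compute DTW in O(ℓ(γ+1)) time under the absolute distance and O(ℓ(γ+1)³) time under the squared distance. Under both, the time is also linear in the gap to LB_Keogh. A gap never exceeds the distance, so we always match Kuszmaul's bound on integer series.

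The improvement can be large. Let A be any 0/1 series with both values in every window, and let B = A + 2. Under the squared distance, DTW is 4ℓ while γ = 0. The choice of bound matters here, as LB_Improved falls short by twice the number of ones.

Measuring difficulty above a guaranteed value is an established idea [13], and sequence comparison has been analyzed above the difference in lengths [14]. We know of no earlier result of this kind for a DTW lower bound.

Sections 2 and 3 give the definitions. Section 4 simplifies LB_Petitjean and describes the cost that it leaves out. Sections 5 and 6 present the algorithms. Section 7 shows that the same results are unlikely to hold for LB_New.

## 2 Problem description

Let A and B be real series of length ℓ ≥ 7, and let w ≥ 1. The *window* of an index consists of the indices within w of it. A *cell* is a pair (i,j) with |i−j| ≤ w, in *row* i and *column* j. It costs δ(Aᵢ,Bⱼ), where δ(a,b) is either the *absolute distance* |a−b| or the *squared distance* (a−b)².

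A *path* is a sequence of cells joined by steps. A step from (i,j) is *horizontal* to (i,j+1), *vertical* to (i+1,j), or *diagonal* to (i+1,j+1). DTW is the least total cost of a path from (1,1) to (ℓ,ℓ). A *run* of a series is a maximal interval on which it is constant.

Arithmetic operations take unit time. All algorithms are deterministic, and no hidden constant depends on w.

## 3 Key existing bounds

The envelopes $U^S_i$ and $L^S_i$ are the maximum and minimum of S over the window of i. They can be computed in O(ℓ) time [3]. The projection $\Omega(S,T)_i$ is the point of $[L^T_i,U^T_i]$ nearest to $S_i$. We write

$$P=\Omega(A,B),\qquad Q=\Omega(B,P),\qquad X=\Omega(B,A),\qquad u_i=\delta(A_i,P_i).$$

LB_Keogh is $\sum_i u_i$, and LB_Improved adds $\sum_j\delta(B_j,Q_j)$. Webb and Petitjean [1] strengthen the added terms to

$$v_j=\begin{cases}\delta(B_j,U^A_j)-\delta(U^P_j,U^A_j)&\text{if }B_j>U^P_j>U^A_j,\\ \delta(B_j,U^P_j)&\text{if }B_j>U^P_j\text{ and }U^P_j\le U^A_j,\end{cases}$$

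with mirrored clauses for $B_j<L^P_j$, and $v_j=0$ otherwise. They define

$$\text{LB\_Petitjean\_NoLR}=\sum_{i=1}^{\ell}(u_i+v_i),\qquad \text{LB\_Petitjean}=\text{MinLRPaths}+\sum_{i=4}^{\ell-3}(u_i+v_i).$$

MinLRPaths is a constant time lower bound on the cost of a warping path inside the corners [1,3]² and [ℓ−2,ℓ]². Let λ be the larger of these two bounds, and let **γ = DTW − λ**. Their LB_Webb is a faster approximation that avoids the envelopes of P.

LB_New [4] strengthens LB_Keogh in a different way:

$$\text{LB\_New}=\delta(A_1,B_1)+\delta(A_\ell,B_\ell)+\sum_{i=2}^{\ell-1}\ \min_{|j-i|\le w}\delta(A_i,B_j).$$

Chao et al. [5] treat row and column terms such as u and v as dual solutions of an edge cover problem. The charges below are the corresponding reduced costs.

## 4 The excess over LB_Petitjean

### 4.1 A closed form

The envelopes of P depend on both series, and in [1, 3] they are computed afresh for each pair. This is unnecessary.

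**Theorem 1.** *For every j,*

$$Q_j=\begin{cases}\max(U^A_j,\,U^{L^B}_j)&\text{if }B_j>U^A_j,\\ \min(L^A_j,\,L^{U^B}_j)&\text{if }B_j<L^A_j,\\ B_j&\text{otherwise,}\end{cases}\qquad v_j=\delta(X_j,B_j)-\delta(X_j,Q_j).$$

**Proof.** Let i range over the window of j. Since $L^B_i\le B_j\le U^B_i$, the value Pᵢ lies between Aᵢ and Bⱼ.

If $B_j>U^A_j$, then $A_i<U^B_i$, so $P_i=\max(A_i,L^B_i)\le B_j$. Maximizing over i gives

$$Q_j=U^P_j=\max(U^A_j,U^{L^B}_j),\qquad X_j=U^A_j.$$

The second clause defining vⱼ can therefore apply only when $U^P_j=U^A_j$, and every clause agrees with the stated formula. The case $B_j<L^A_j$ is symmetric.

Otherwise, some Aᵢ is at least Bⱼ and some Aᵢ is at most Bⱼ. The same is then true of P, so Qⱼ = Xⱼ = Bⱼ and vⱼ = 0. ∎

The envelopes in Theorem 1 each depend on one series, and LB_Webb already uses all of them. From the same inputs, one pass gives LB_Petitjean or LB_Improved exactly.

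**Observation 1.** *For a cell (i,j) with Aᵢ ≤ Bⱼ,*

$$A_i\le P_i\le Q_j\le B_j\quad\text{and}\quad A_i\le X_j\le Q_j.$$

*If Aᵢ ≥ Bⱼ, all the inequalities are reversed.*

**Proof.** The projection of a point onto an interval lies between that point and any member of the interval. Thus Pᵢ and Xⱼ lie between Aᵢ and Bⱼ, and Qⱼ lies between Pᵢ and Bⱼ. By Theorem 1 and its proof, Qⱼ lies between Xⱼ and Bⱼ. ∎

### 4.2 Charges

Let $r_{ij}=\delta(A_i,B_j)-u_i-v_j$. Under the absolute distance, $r_{ij}=|P_i-Q_j|$. Under the squared distance,

$$r_{ij}=\big[(Q_j-A_i)^2-(P_i-A_i)^2\big]+2(X_j-A_i)(B_j-Q_j),\tag{1}$$

and both terms are nonnegative by Observation 1. In either case $r_{ij}\ge0$, with strict inequality if Pᵢ ≠ Qⱼ.

The *charge* of a step into (i,j) is $r_{ij}$, plus uᵢ if the step is horizontal, or plus vⱼ if it is vertical. A step is *free* if its charge is zero and *paid* otherwise. The *excess* of a path is the sum of its charges. For a path from (i,j) to (i′,j′),

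$$\text{cost of all cells but the first}=\text{excess}+\sum_{i<k\le i'}u_k+\sum_{j<k\le j'}v_k.\tag{2}$$

### 4.3 Searching within a budget

Given cells e and f and an integer g ≥ 0, the problem **Search(e,f,g)** is to find the least excess of a path from e to f, or report that it exceeds g. Write **G = g + 1**. We assume that the series are integer or that g = 0. A path of excess at most g then has at most g paid steps.

**Observation 2.** *Suppose Search takes O(ℓGᵏ) time, where k ≥ 1. Then DTW of integer series can be computed in O(ℓ(γ+1)ᵏ) time. For real series, whether γ = 0 can be decided in O(ℓ) time.*

**Proof.** Run Search for each of the constantly many pairs of cells e ∈ [1,3]² and f ∈ [ℓ−3,ℓ]². Complete each result with cheapest paths from (1,1) to e and from f to (ℓ,ℓ). Every value obtained is the cost of a warping path.

We claim that one value is optimal if γ ≤ g. If λ is LB_Petitjean_NoLR, take e = (1,1) and f = (ℓ,ℓ) and apply (2). Otherwise, let e be the last cell of an optimal path in [1,3]², and let f be the cell preceding its first cell in [ℓ−2,ℓ]². By (2), its cost is at least LB_Petitjean plus its excess from e to f. That excess is thus at most g.

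Hence the least value obtained is at most λ + g exactly when γ ≤ g, and it then equals DTW. Try g = 0, 1, 2, 4, … in turn. ∎

From now on we consider only the rectangle spanned by e and f, and cut runs at its boundary. The values of P, Q and X remain those of the full series.

Let p(i) and q(j) number the runs of P and Q, starting from zero at e. The *corridor* consists of the cells with |p(i) − q(j)| ≤ 2G. Within it, each run of one series meets O(G) runs of the other. The next observation applies Kuszmaul's run counting idea [10] to the projections.

**Observation 3.** *A path from e of excess at most g stays in the corridor.*

**Proof.** At most G of its cells have Pᵢ ≠ Qⱼ. A step that changes p − q changes it by one, and changes exactly one of the values Pᵢ and Qⱼ. It therefore begins or ends at such a cell. ∎

## 5 The absolute distance

We pass values between the boundaries of blocks by matrix searching, as in algorithms for compressed sequences [17]. We use two standard results.

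- Range minima take constant time after linear preprocessing [16].
- The column minima of an m × n Monge matrix can be found in O(m+n) time if its entries are available in constant time [15]. Here *Monge* means d(s,t) + d(s′,t′) ≤ d(s,t′) + d(s′,t) for s < s′ and t < t′. It suffices to check adjacent rows and columns.

**Observation 4.** *Suppose δ(Aᵢ,Bⱼ) = αᵢ + βⱼ on the cells of a rectangle I × J, for given α, β ≥ 0. Let some cells of its first row and column have initial values. For all cells of its last row and column, the least sum of an initial value and the excess of a connecting path can be found in O(|I|+|J|) time. If α = 0 and only the first and last rows are involved, O(|J|) time suffices.*

**Proof.** By (2) and precomputed prefix sums of u and v, we may work with costs. Omitting the first cell, the least cost from (i,j) to (i′,j′) = (i+a, j+b), with a, b ≥ 0, is

$$\sum_{i<k\le i'}\alpha_k+\sum_{j<k\le j'}\beta_k+(b-a)_+\min_{i\le k\le i'}\alpha_k+(a-b)_+\min_{j\le k\le j'}\beta_k .$$

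Indeed, if b ≥ a, every path makes at least b − a horizontal steps, each repeating a term of α. We can make them all in the cheapest row and otherwise move diagonally. This route stays between the diagonals of its endpoints, so it respects the window. The case a ≥ b is symmetric. The formula takes constant time after preprocessing within the stated bounds.

Fix one entry side and one exit side, and order the cells of each by j − i. If s < s′ and t < t′, paths from s to t′ and from s′ to t share a cell, by planarity. Exchanging their tails proves the Monge inequality whenever these paths exist.

For perpendicular sides, all pairs are connected. From the first row to the last, a pair is unconnected exactly when j > j′. Give it the value M(j−j′)², where M exceeds twice every finite total. The Monge inequality then holds for all adjacent rows and columns, and such an entry is selected only if no path exists. Treat the first and last columns likewise. Adding initial values and deleting unused sources preserve the Monge property, so four matrix searches suffice. ∎

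**Theorem 2.** *Under the absolute distance, DTW of integer series can be computed in O(ℓ(γ+1)) time, and whether γ = 0 can be decided for real series in O(ℓ) time. Under either distance, DTW of integer series can be computed in O(ℓ(DTW − LB_Keogh + 1)) time.*

**Proof.** A *block* is the product of a run of P and a run of Q. On a block,

$$|A_i-B_j|=(u_i+|P_i-Q_j|)+v_j,$$

and |Pᵢ − Qⱼ| is constant. Apply Observation 4 to the blocks of the corridor in lexicographic order. Start with value zero at e, and obtain other initial values by single steps from earlier blocks. The total perimeter is O(ℓG), so Observations 2 and 3 give the first statement.

For the second, replace Q by B and v by zero. We still have $r_{ij}\ge0$, strictly if Pᵢ ≠ Bⱼ, so (2) and Observation 3 hold. Under either distance, the cost within a block now depends only on the row. Use the same algorithm from (1,1) to (ℓ,ℓ), doubling the budget. ∎

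## 6 The squared distance

The product term in (1) prevents a block from being additive. A single block can hold quadratically many separate patches of paid cells. We avoid most of them by two exchange arguments.

Call row i a *rail* if Aᵢ = Pᵢ, and column j a *station* if Bⱼ = Qⱼ. These are the rows and columns with uᵢ = 0 and vⱼ = 0. Equation (1) gives the following rule.

> **(F)** A free step into (i,j) has Pᵢ = Qⱼ. Unless j is a station, it also has Aᵢ = Xⱼ. It can be horizontal only on a rail, and vertical only on a station.

A *slab* is a maximal interval of rows on which (Aᵢ,Pᵢ) is constant. Either all its rows are rails, making it a *rail slab*, or none is. We also cut each run of Q immediately before every station, and call the pieces *sections*. Only the first column of a section can be a station.

### 6.1 Lazy paths

Let R be a slab on which P = c. Column j is a *stop* of R if Bⱼ = c and some rail t after R, in the same run of P, has t ≤ j + w. A path is *lazy* if it never steps from (i,j) into column j+1 when j is a stop of the slab containing i.

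**Observation 5.** *Some path of least excess from e to f is lazy.*

**Proof.** Take the first offending step of an optimal path. Let it leave (i,j), and let t be a rail that makes j a stop. Let (t,j′) be the last cell of the path in row t. Replace the portion from (i,j) to (t,j′) by vertical steps to (t,j), followed by horizontal steps. This respects the window, and the new cells cost

$$\sum_{i<k\le t}u_k+\sum_{j<k\le j'}\delta(c,B_k).$$

Each old cell (x,y) costs at least $u_x+\delta(c,B_y)$, since c = Pₓ lies between $A_x$ and $B_y$. The old cells meet every row and column in these sums, so the cost has not increased. Any remaining offending step starts in a later row. Repeat. ∎

### 6.2 Kept cells

Within a run of Q, the first term of (1) depends only on the row. The second term vanishes on a station. This gives a further rule.

> **(W)** Suppose a path goes from row i to row i′ within one run of Q. If s is a station of that run and (i,s) and (i′,s) are cells, the vertical path between them has no greater excess.

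Let D(i,j) be the least excess of a lazy path from e to (i,j). Call a lazy path *optimal* if it attains this value. A cell (i,j) in the last row of a slab is *kept* if D(i,j) ≤ g and there is no cell (i,s), with s > j a station in the same run of Q, such that D(i,s) ≤ D(i,j). In particular, f is kept if D(f) ≤ g.

**Observation 6.** *Every kept cell has an optimal lazy path whose last cell in each slab is kept.*

**Proof.** Let (i′,j′) be kept and lie beyond the first slab. Choose an optimal lazy path whose last cell (i,j) in the preceding slab has j as large as possible. Suppose (i,j) is not kept, because of a station s > j.

If s ≤ j′, the path meets column s after row i. By (W), we may replace its prefix by an optimal lazy path to (i,s), followed by vertical steps. This contradicts the choice of j.

If s > j′, then (i′,s) is a cell, and (W) gives D(i′,s) ≤ D(i′,j′). This contradicts that (i′,j′) is kept.

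Thus (i,j) is kept, and the claim follows by induction on the slabs. ∎

**Observation 7.** *The kept cells of a slab lie in at most G+1 sections of each run of Q, and hence in O(G²) sections altogether.*

**Proof.** Within a run, the kept stations have strictly increasing values of D from left to right. There are therefore at most G of them.

Let (i,j) be kept. Suppose its section begins with a station s, and that (i,s) is a cell. An optimal lazy path to (i,j) meets column s, so (W) gives D(i,s) ≤ D(i,j). Every later station lies beyond j. It follows that (i,s) is kept.

Any section with a kept cell that this argument does not cover must contain the leftmost cell of the run in row i. There is only one such section. Observation 3 gives the total. ∎

### 6.3 The algorithm

**Algorithm 1.** Search(e,f,g) under the squared distance. For each slab R in order, with h = |R|:

1. Form *entries* in the first row of R by taking the lazy vertical and diagonal steps from the kept cells of the preceding slab. Discard values above g. For the first slab, the only entry is e, with value zero.
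2. Give an entry in column j a *reach*: the interval from j to the earliest of
   - the first stop of R at or after j;
   - the last column of the corridor in the last row of R;
   - column j + h − 1 + g, if R is not a rail slab.
3. Merge overlapping reaches. For each resulting interval J, carry the entry values to the last row of R × J by Observation 4, with α = 0.
4. Scan from right to left. Discard a cell if its value exceeds g, or if a later station in the same run of Q has no greater value.

Return the value at f, if it survives.

A stop can only be the last column of a merged interval, so every computed value is the excess of a lazy path. Conversely, a lazy path of excess at most g stays, while in R, within the reach of its entry. This follows from laziness, Observation 3 and (F).

By induction and Observation 6, step 3 thus gives the correct value at every kept cell, and step 4 retains it. Any other cell either has D > g or is excluded by a station. The rightmost station that excludes it is kept. Step 4 therefore leaves exactly the kept cells, and Observation 5 shows that the result is correct.

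Let E(R) be the union of the reaches. After O(ℓ) preprocessing, we can test for a stop in constant time, and one sweep constructs E(R). The running time is $O(\ell+\sum_R|E(R)|)$. It remains to bound this sum.

### 6.4 Running time

**Observation 8.** *Fix a run of P with value c, and consider its rail slabs R.*

*(a) A column s with Bₛ = c belongs to E(R) without being a stop for at most one R.*

*(b) A maximal interval C of columns with Bⱼ ≠ c meets E(R) for at most 2G+1 of them.*

**Proof.** In (a), R must be the last rail slab of the run that begins at or before row s + w.

For (b), we first show that a path staying in C makes a paid step between any two successive rail slabs. Let t be the last row of one and t′ the first row of the next, so that t′ ≥ t + 2. Suppose all steps into the rows between them are free.

By (F), the cells entered have Qⱼ = c ≠ Bⱼ, and hence Xⱼ = Aᵢ ≠ c. If j were within w of t or t′, Observation 1 would give Xⱼ = c. Thus t + w < j < t′ − w. The first of these cells therefore has j − i = w, and the last has j − i = −w. Some step between them is not diagonal, contradicting (F).

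Now suppose E(R) meets C, and let s be the column preceding C, if there is one. A reach can pass through s into C for only one R, by (a). Otherwise R has an entry in C. Take a lazy path of excess at most g to that entry.

- If the path does not visit column s in this run of P, it has been in C since the run began. Then R is among the first G rail slabs.
- Otherwise it leaves column s from a row i ≤ s + w of the run. By laziness, the rail slabs beginning after row i are exactly those beginning after row s + w. Then R is among the first G of these. ∎

**Observation 9.** *Let R be a slab with (A,P) = (a,c), where a ≠ c. The columns that have a cell in R and satisfy (Xⱼ,Qⱼ) = (a,c) form an interval J(R).*

**Proof.** Assume a < c, the other case being symmetric. By Observation 1, every column with a cell in R has Bⱼ ≥ c. For such a column, Theorem 1 and its proof show that (Xⱼ,Qⱼ) = (a,c) exactly when $(U^A_j,U^P_j)=(a,c)$.

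If j lies between two columns with this property, its window meets R and is covered by R together with their two windows. So j has the property too. ∎

**Theorem 3.** *Under the squared distance, DTW of integer series can be computed in O(ℓ(γ+1)³) time, and whether γ = 0 can be decided for real series in O(ℓ) time.*

**Proof.** By Observation 2, it suffices to show that $\sum_R|E(R)|=O(\ell G^3)$.

*Rail slabs.* Each column lies in E(R) for slabs of only O(G) runs of P. By Observation 8, the columns that are not stops contribute O(ℓG²) in total. A stop in E(R) either follows such a column or is an entry column. In the latter case it is a station, by Observation 1. Observation 7 allows O(G²) entry stations per slab. Rail slabs thus contribute O(ℓG²).

*Other slabs.* The first slab contributes at most ℓ. For any later such slab R, of height h, the set E(R) is covered by the intervals [j, j+h+g], where (i,j) ranges over the kept cells of the preceding slab. Fix such a cell, its section S, and a path to it as in Observation 6.

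*Case 1: j − min S ≤ g.* For each section, an interval of h + 2g + 1 columns covers all contributions of this kind. By Observation 7, the total is

$$\sum_R O(G^2)(|R|+G)=O(\ell G^3).\tag{3}$$

Otherwise, the last G steps of the path enter columns of S that are not stations. One of these steps is free. Let it enter (i′,j′), in slab R′. Then j − j′ ≤ g, and R′ is one of the G slabs preceding R. Write (a,c) for the value of (A,P) on R′. By (F), $(X_{j'},Q_{j'})=(a,c)$.

*Case 2: R′ is a rail slab.* We have j′ ∈ E(R′). The columns of S that are not stations lie in one interval C of Observation 8. For fixed S, there are O(G) choices for the run of P, then O(G) choices for R′, then G choices for R.

Cover the contribution by all of S, extended by h + g columns. The sections contribute $O(G^3)\sum_S|S|=O(\ell G^3)$. The extensions are bounded as in (3).

*Case 3: R′ is not a rail slab.* Now j′ ∈ J(R′), which lies in one run of Q by Observation 9. The last cell of the path in R′ is kept and lies in S. By Observation 7, at most G+1 sections S arise for a given R′.

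Let j₀ be the first column of S ∩ J(R′). By (F), a free step into a column of (j₀, j′] is diagonal and enters a row with (A,P) = (a,c). Up to (i′,j′), the path therefore meets at most g slabs with other values while in these columns. Slabs with value (a,c) are never adjacent, so this portion of the path lies in R′ and the 2g slabs before it. Let ρ(R′) be their total height. Free steps enter distinct rows, so

$$j'-j_0\le\rho(R')+g.$$

An interval of ρ(R′) + h + 3G columns starting at j₀ thus covers all contributions with the given R, R′ and S. Since $\sum_{R'}\rho(R')\le(2g+1)\ell$, the total is at most

$$G(G+1)\Big(\sum_{R'}\rho(R')+\sum_R(|R|+3G)\Big)=O(\ell G^3).\qquad∎$$

**Notes.** For integer series, the proof of Observation 2 computes min(DTW, λ+G) in O(ℓG³) time, or O(ℓG) time under the absolute distance. For each fixed G this is a linear time lower bound. It is strictly tighter than LB_Petitjean on every pair for which that bound is not exact.

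In nearest neighbor search, suppose the best distance so far is b ≥ λ. Taking g = b − λ either excludes the candidate or returns its distance. The cost is then governed by the margin by which the bound failed.

## 7 On the effect of replacing envelopes by nearest values

One might expect any tight bound to make DTW easy. We show that this fails for LB_New, even when the gap is zero.

The Orthogonal Vectors problem asks whether two lists of n vectors in {0,1}ᵈ contain a pair, one from each list, with inner product zero. The Orthogonal Vectors Hypothesis states that no algorithm solves it in $O(n^{2-\varepsilon}\operatorname{poly}(d))$ time for any ε > 0. It follows from the Strong Exponential Time Hypothesis [20]. Our reduction borrows the waiting positions of Bringmann [18] and the encoding of coordinates by run lengths [19, 11].

**Theorem 4.** *Assume the Orthogonal Vectors Hypothesis, and let ε > 0. Under either distance, no algorithm decides whether LB_New = DTW in $O(\ell^{2-\varepsilon})$ time, even for integer series with values in [−5,10].*

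**Proof.** Let the lists be x¹,…,xⁿ and y¹,…,yⁿ. Make d odd by adding a zero coordinate if necessary. Define two sequences:

- F(x) is 1,1,1 followed, for k = 1,…,d, by 2 − xₖ copies of (−1)ᵏ.
- H(y) is 2,2,2 followed, for k = 1,…,d, by 1 + yₖ copies of 2(−1)ᵏ.

From these, form

$$\begin{aligned}
\text{unit}(y)&=\langle4,\,0,\,H(y),\,0,\,-4,\ 0,2,0,-2,0\rangle,\\
\text{filler}&=\langle3,\,1,\,F(\mathbf 0),\,1,\,-3,\ 1,1,1,-1,1\rangle,\\
\text{core}&=\langle5,\,1,\,F(x^1),\dots,F(x^n),\,1,\,-5,\ 1,1,1,-1,1\rangle.
\end{aligned}$$

Let A° consist of 2n fillers, the core, and 2n more fillers. Let B° consist of 3n+1 units. For 1 ≤ k ≤ n, unit number n+k encodes yᵏ, and all other units encode y¹. Obtain A and B of equal length ℓ = O(nd) by appending one or more copies of 10 to each. Set w = ℓ.

The entries of A° are odd, those of B are even, and each entry of A° is within 1 of an entry of B. Hence LB_New = |A°|.

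Say that one sequence *covers* another if they can be aligned without horizontal steps and with every aligned pair differing by 1. Then DTW = |A°| exactly when A° covers B°. We show that this happens exactly when there is an orthogonal pair.

The sequence F(x) covers H(y) if x and y are orthogonal. One filler therefore covers any unit, piece by piece. Two fillers also cover any unit. The last five entries of the first filler go to the zero after −4. The second filler goes to 2,0,−2,0, with 3 aligned to 2 and −3 to −2. Thus 2n fillers cover any number of units from n to 2n.

If xᵐ and yᵏ are orthogonal, the core covers unit n+k. Align F(xᵐ) with H(yᵏ), and the other entries between 5 and −5 with the two adjacent zeros. The fillers cover the n+k−1 earlier units and the 2n+1−k later ones.

Conversely, suppose A° covers B°. The entries 5 and −5 are aligned with a 4 and a −4. The entries between them are ±1 and cannot be aligned with ±4. The intervening columns are therefore 0, H(y), 0 for a single unit.

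Successive runs of H(y) have opposite signs, so they are aligned within successive runs of the core that are at least as long. The first has length three. It must be aligned within the opening run of some F(xᵐ), as no other run between 5 and −5 is so long. The following d runs give $2-x^m_k\ge1+y_k$ for every k. So xᵐ and y are orthogonal. ∎

**Notes.** The theorem extends to any bound λ′ between LB_New and DTW that is computable in strongly subquadratic time. Indeed, LB_New = DTW exactly when λ′ equals both.

These instances also have γ ≤ DTW = O(ℓ). Under the same hypothesis, neither distance admits an $O(\ell(\gamma+1)^{1-\varepsilon})$ algorithm. The exponent of γ in Theorem 2 is thus optimal.

## 8 Conclusions

When LB_Petitjean is nearly exact on integer series, DTW can be computed quickly, even if the series are far apart and the window is wide. Exactness of the bound can be tested in linear time on all real series. LB_New has neither property, assuming the Orthogonal Vectors Hypothesis.

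These are worst case results, and we report no experiments. The gap is measured in units of the data's resolution, so the algorithms improve on O(ℓw) only when it is small on that scale. Theorem 1 has no such restriction and applies directly to existing implementations.

For the squared distance, we have placed the best exponent of γ between one and three, with the lower limit conditional. Its exact value remains open.
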